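# Large Random Binary Training Sets Give a Single Sigmoid Neuron Spurious Local Minima beyond a Sharp Weight Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum of squared errors of a net with $n$ weights, no hidden layer and the transfer function $\tanh$. The $m$ inputs are uniformly random binary vectors, and the binary outputs come from a noisy net of the same kind with bounded weight norm. We let $n\to\infty$ with $m/n\to\alpha$, and our statements hold with probability tending to one. For every $\varepsilon>0$ and all large $\alpha$, the only local minimum of norm at most $(1-\varepsilon)\log\alpha$ is the global one, while there are exponentially many spurious local minima of norm at most $(1+\varepsilon)\log\alpha$. For large $\alpha$ there are at least $(c\alpha)^n$ spurious minima in disjoint valleys of depth $n$, and up to the value of $c$ no training set has more. When the outputs are fair coin tosses, spurious valleys, possibly unbounded, are absent for $\alpha<2$ and exponentially numerous for every $\alpha>2$.

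## 1. Introduction

Backpropagation trains a neural net by gradient descent on a sum of squared errors. It was once believed that this function has no spurious (that is, non-global) local minima if the net has no hidden layer. Sontag and Sussmann [13] refuted this with a carefully designed set of 125 binary instances. They left open whether such behavior is confined to designed examples, and what features of a problem would exclude it. We answer these questions for a standard model of random binary data.

Let $I=\{1,-1\}$ and $\theta=\tanh$. Given instances $(a^j,b^j)\in I^n\times I$, $j=1,\dots,m$, the error of a weight vector $x\in\mathbb R^n$ is

$$E(x)=\sum_{j=1}^m\big[\theta(\langle a^j,x\rangle)-b^j\big]^2. \tag{1.1}$$

We take the instances to be independent copies of a pair $(a,b)$, where $a$ is uniform on $I^n$ and

$$P(b=1\mid a)=\tfrac12\big(1+\theta(\langle a,x^*\rangle)\big),\qquad |x^*|\le B. \tag{1.2}$$

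Here $|\cdot|$ is the Euclidean norm, $B$ is fixed, and $x^*$ may depend on $n$. This is a favorable case for backpropagation, since the expected error has $x^*$ as its only critical point. If $x^*=0$, all binary training sets are equally likely.

Earlier work has gone in two directions. In the worst case, Auer, Herbster and Warmuth [2] constructed real-valued training sets with $\lfloor m/n\rfloor^n$ local minima, while separable data are known to be harmless [14]. For random data, the closest result is that of Mei, Bai and Montanari [11]. It covers (1.2), and gives a unique local minimum in a ball of fixed radius $R\ge3B$ once $m\ge C(R)\,n\log n$. It does not determine how large the ball can be, or what lies outside it.

For Gaussian inputs and $m$ proportional to $n$, the Kac–Rice method estimates the *expected* number of critical points or minima [9, 10], and yields conditions under which all minima in a bounded region are asymptotically alike [12]. As noted in [10], a large expectation does not show that a typical sample has many minima. For a nonsmooth loss with a benign expected landscape, spurious minima were recently shown to occur with probability bounded away from zero [17].

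We show that, at every large fixed ratio $m/n$, a typical sample has exponentially many deep spurious minima, and that they begin at norm $(1+o(1))\log(m/n)$. In other words, the number of instances per weight needed to clear the ball of radius $R$ is $e^{(1+o(1))R}$. For $x^*=0$ we also show that traps for descent first appear at the perceptron capacity $m=2n$ [5, 7].

**Remark 1.1.** Nets with a threshold are included. As observed in [13], changing the signs of both $a^j$ and $b^j$ leaves $E$ unchanged. Doing so to make $a^j_1=1$ also preserves (1.2).

The value $\log(m/n)$ can be understood as follows. Put a weight $R$ on one input, and spread weights of total norm $\sigma$ over the others. About $me^{-R^2/2\sigma^2}$ instances then fall where $\theta$ is not saturated. If this number is of order $n$, the small weights can overfit these instances and create a well. At distance $t$ from the decision boundary, instances are $e^{Rt/\sigma^2}$ times more numerous, and each misclassified one exerts a force of order $e^{-2t}$. The well survives if $R/\sigma^2<2$. The two requirements are compatible when $R>\log(m/n)$. Much of our work goes into showing that no other arrangement of weights does better.

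## 2. The results

Throughout, $n\to\infty$ and $m/n\to\alpha$, and "w.h.p." means with probability tending to one. Adapting a term from [15], we call a connected component $\mathcal V$ of a set $\{E<\eta\}$ a *valley*. Its *depth* is $\eta-\inf_{\mathcal V}E$ and its *excess* is $\inf_{\mathcal V}E-\inf E$. It is *spurious* if its excess is positive. A continuous descent path cannot leave a valley, and every bounded valley contains a local minimum.

**Theorem 1.** *Given $B\ge0$ and $0<\varepsilon<1$, there are $\alpha_0$ and $c>0$ such that, for $\alpha\ge\alpha_0$, w.h.p.:*

*(a) $E$ has exactly one local minimum with $|x|\le(1-\varepsilon)\log\alpha$, and it is the global minimum.*

*(b) $E$ has at least $(c\log\alpha)^{n/2}$ spurious local minima with $|x|\le(1+\varepsilon)\log\alpha$. They lie in disjoint valleys of depth at least $n$ and excess at least $cm$.*

At larger norms, random data are as bad as any data.

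**Theorem 2.** *Given $B\ge0$, there are $\alpha_0,c,C>0$ such that, for $\alpha\ge\alpha_0$, w.h.p. $E$ has at least $(c\alpha)^n$ disjoint bounded valleys of depth at least $n$ and excess at least $cm$. Every weight vector in them misclassifies a new instance with probability at least $\frac12-C/\alpha$. No training set with $m\ge n$ has more than $(Cm/n)^n$ disjoint valleys of depth at least $n$.*

**Theorem 3.** *Let $x^*=0$. If $\alpha<2$, then w.h.p. $E$ has no spurious valley. If $\alpha>2$, there is $c=c(\alpha)>0$ such that w.h.p. $E$ has at least $e^{cn}$ disjoint valleys of depth at least $\frac14$ and excess at least $cn$.*

The valleys constructed for Theorem 3 are unbounded, and we do not know the smallest $\alpha$ at which bounded spurious valleys appear. Nor do we claim that a typical run of backpropagation is trapped; see Remark 3.6.

## 3. Proof of Theorem 1

The letters $c,C$ denote positive constants that depend only on $B$ and $\varepsilon$ (or $\delta$ below), and $\alpha$ is assumed large. The probabilistic tools that we use are listed in Appendix A.

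Put $\ell(t)=(1-\theta(t))^2=4/(1+e^{2t})^2$, so that $E(x)=\sum_j\ell(b^j\langle a^j,x\rangle)$. We have

$$\ell'(t)=\frac{-16e^{2t}}{(1+e^{2t})^3},\qquad \ell''(t)=\frac{32e^{2t}(2e^{2t}-1)}{(1+e^{2t})^4}.$$

Hence

$$|\ell'(t)|\le Ce^{-4t}\ \ (t\ge0),\qquad \ell''(t)\le Ce^{-4|t|}\ \ (t\in\mathbb R),\qquad \ell'(t),\,\ell''(t)\le-ce^{-2|t|}\ \ (t\le-1). \tag{3.1}$$

For a weight vector $x$ we write

$$d=x-x^*,\qquad u=\langle a,x\rangle,\qquad u^*=\langle a,x^*\rangle,\qquad v=u-u^*,\qquad u_j=\langle a^j,x\rangle.$$

Probabilities involving $u,u^*,v$ refer to a new instance $(a,b)$, with $x$ held fixed.

**Lemma 3.1.** W.h.p., $E(x)-E(x^*)\ge cm\min(1,|d|^2)-Cm/\sqrt\alpha$ for all $x$.

**Proof.** The left side has mean $m\,\mathbb E(\theta(u)-\theta(u^*))^2$. By (A.1) and Chebyshev's inequality, with probability at least $1/8$ we have both $|v|\ge|d|/2$ and $|u^*|\le4B$. So the mean is at least $cm\min(1,|d|^2)$. Since $\ell(t)=\int_0^4\mathbf 1\{t\le\ell^{-1}(s)\}\,ds$, (A.3) bounds the deviation from the mean by $C\sqrt{mn}$, uniformly in $x$. ∎

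Thus the global minimum is attained, at a point with $|x|\le B+1$. Every valley lying outside this ball has excess at least $cm$.

### Construction of the spurious minima

Fix $0<\delta\le\frac12$, and let $R\ge0$ and $\sigma\geq1$ satisfy

$$R\le(2-3\delta)\sigma^2,\qquad p:=\frac{e^{-R^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}=\frac1\alpha. \tag{3.2}$$

Choose a subspace of dimension $n-2$ orthogonal to $x^*$ and to the first basis vector $e_1$. Let $\Sigma$ be the set of $y$ in this subspace with $|y|=\sigma$ and $\|y\|_\infty\le n^{-1/4}$. It makes up a fraction $1-o(1)$ of the sphere. Let $\nu$ be the uniform probability measure on $\Sigma$. For $y\in\Sigma$ put

$$x_y=Re_1+y,\qquad Q_y=\{(1+s)x_y+h:\ h\perp y,\ s^2+|h|^2\le\delta^2\}.$$

The set $Q_y$ is a solid ellipsoid centered at $x_y$. Let $\beta(y)=\min_{\partial Q_y}E-E(x_y)$.

**Lemma 3.2.** If $\sigma\ge\sigma_0(B,\delta)$, then w.h.p. there are at least $(c\sigma)^n$ vectors $y\in\Sigma$ with $\beta(y)\ge n$ whose ellipsoids $Q_y$ are disjoint.

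The proof plants a well at $x_y$ by changing the law of the data, and returns to the original law by a second moment estimate and concentration. This general strategy comes from random combinatorics [1, 6].

**Proof.** Take $x=x_y$, and write

$$\xi=a_1\langle a,y\rangle/\sigma,\qquad \omega=(a_1,b,u^*),\qquad H=\langle a,h\rangle\quad(h\perp y,\ |h|\le2).$$

By Lemma A.2 we may compute expectations, with uniform errors $o(1)$ as $n\to\infty$, as if $\xi$ were a standard Gaussian independent of $(\omega,H)$. The variable $a_1u=R+\sigma\xi$ then has density $p\exp(Rt/\sigma^2-t^2/2\sigma^2)$. This density lies between $cp$ and $Cp$ on $[-1,1]$, and (3.2) gives

$$\mathbb E\,e^{2|H|-2(1-\delta)|u|}\le Cp. \tag{3.3}$$

Let $M$ be a large constant, and define

$$g^0(\xi,\omega)=M\,\mathbf 1\{|u|\le1\}\,(1+b\theta(u))(1-b\theta(u^*)),$$

$$g^1(\xi,\omega)=\mathbb E_\zeta\, g^0(\zeta,\omega)+\sqrt{\pi/2}\;\mathbb E_\zeta[\zeta g^0(\zeta,\omega)]\operatorname{sgn}\xi,$$

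where $\zeta$ is a standard Gaussian. For each $\omega$, the function $g_y=g^0-g^1$ is orthogonal to $1$ and to $\xi$ under the Gaussian measure. Since $R/\sigma\le\sqrt{2\log(1/p)}$,

$$|g^1|\le CMp(1+R/\sigma)\le CMp^{3/4}. \tag{3.4}$$

As $p\le1/\sigma$, this is at most $\frac12$ when $\sigma$ is large in terms of $M$. Let $P_y$ be the law of $(a,b)$ that has density $(1+g_y)/(1+\mathbb Eg_y)$ with respect to the original law. Note that $\mathbb Eg_y=o(1)$.

*Step 1. If the instances are drawn from $P_y$, then $\beta(y)\ge2n$ with probability at least $3/4$.*

The decomposition $1+g_y=g^0+(1-g^1)$ exhibits $P_y$ as a mixture. Call an instance *planted* or *ordinary* according to the component it comes from. Moving from $x_y$ to $(1+s)x_y+h$ changes the error of an instance by

$$\Delta=\ell\big(b(u+su+H)\big)-\ell(bu).$$

Using $1-\theta(t)\le2e^{-2t}$ and the oddness of $\theta$, we get

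$$|\Delta|\le C\min\big(1,e^{2|H|-2(1-\delta)|u|}\big)\le C\log\big(1+e^{2|H|-2(1-\delta)|u|}\big).$$

The logarithm is convex in $h$, and the ordinary component has density at most 2. So (3.3) and Lemma A.1 show that w.h.p. the ordinary instances contribute at most $Cn$ in absolute value, throughout $Q_y$.

The input of a planted instance has law proportional to $\mathbf 1\{|u|\le1\}\theta'(u^*)$, and its output has conditional mean $\theta(u)$. The number $N_0$ of planted instances is w.h.p. at least $cMn$. For a planted instance the mean of $\Delta$ equals that of $(\theta(u+su+H)-\theta(u))^2$. Up to $o(1)$, this is at least

$$c\,\mathbb E\big[\theta'(u^*)\min(1,(sU+H)^2)\big],$$

where $U$ is uniform on $[-1,1]$ and independent of $a$. On $\partial Q_y$ the variable $sU+H$ has variance at least $\delta^2/3$, and its fourth moment is at most three times the square of its variance. By the Paley–Zygmund and Chebyshev inequalities, $|sU+H|\ge\delta/4$ and $|u^*|\le4B$ hold together with probability at least $1/8$. So the mean of $\Delta$ is at least $c$.

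Given $N_0$, symmetrization and contraction bound the expected supremum over $Q_y$ of the deviation of the planted sum by

$$C\,\mathbb E\Big(\Big|\sum\epsilon_ju_j\Big|+\Big|\sum\epsilon_ja^j\Big|\Big)\le C\sqrt{N_0n}.$$

Here the $\epsilon_j$ are independent signs and the sums run over planted instances. Thus $\beta(y)\ge cN_0-C\sqrt{N_0n}-Cn$ with probability at least $3/4$, with constants independent of $M$. We now fix $M$ so large that this is at least $2n$.

*Step 2. The second moment.* Let $\mathcal L_y$ be the likelihood ratio of $m$ instances under $P_y$. We claim that, uniformly in $y,y'\in\Sigma$ and with $q=\langle y,y'\rangle/\sigma^2$,

$$\mathbb E\,\mathcal L_y\mathcal L_{y'}\le e^{o(n)}\min\big(e^{C_1n},(1-q^2)^{-n/4}\big), \tag{3.5}$$

where $C_1$ depends only on $B$ and $\delta$.

The left side is $(1+\mathbb Eg_yg_{y'}+o(1))^m$. By Lemma A.2, the corresponding variables $\xi,\xi'$ may be treated as standard Gaussians with correlation $q$, independent of $\omega$. Expanding in Hermite polynomials, we find

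$$\mathbb Eg_yg_{y'}=\Gamma(q)+o(1),\qquad \Gamma(q)=\sum_{k\ge2}\Gamma_kq^k,\quad\Gamma_k\ge0.$$

The terms $k=0,1$ vanish by the choice of $g^1$. Clearly $\alpha\Gamma(q)\le\alpha\Gamma(1)\le C_1$.

Define $q_0>0$ by $1-q_0^2=e^{-4C_1}$. Then (3.5) holds for $|q|\ge q_0$. At correlation $q_0$, the conditional probability of $|R+\sigma\xi'|\le1$ given $\xi$ is at most $1/(\sigma\sqrt{1-q_0^2})$. Together with (3.4), this gives

$$\alpha\Gamma(q_0)\le C\Big(\frac1{\sigma\sqrt{1-q_0^2}}+p^{1/2}\Big)\le\frac{q_0^2}4$$

for large $\sigma$. So for $|q|\le q_0$ we have $\alpha\Gamma(q)\le q^2/4\le-\frac14\log(1-q^2)$. This proves (3.5).

*Step 3. Return to the original law.* Let

$$Z=\int\mathcal L_y\,\mathbf 1\{\beta(y)\ge2n,\ \mathcal L_y\le e^{(C_1+1)n}\}\,d\nu(y).$$

Step 1, together with Markov's inequality and (3.5) for $y=y'$, gives $\mathbb EZ\ge\frac12$. Under $\nu\times\nu$ the overlap $q$ has density at most $C\sqrt n(1-q^2)^{(n-5)/2}$, so $\mathbb EZ^2\le e^{o(n)}$. Hence $P(Z\ge\frac14)\ge e^{-o(n)}$. Whenever $Z\ge\frac14$ we have $\nu\{\beta\ge2n\}\ge e^{-Cn}$.

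By the bounded differences inequality, w.h.p. the training set differs in only $o(n)$ instances from one with $Z\ge\frac14$. Changing one instance changes each $\beta(y)$ by at most 8. So w.h.p. $\nu\{\beta\ge n\}\ge e^{-Cn}$.

The projection of any point of $Q_y$ onto $e_1^\perp$ makes an angle at most $1/\sigma$ with $y$. Thus $Q_y$ and $Q_{y'}$ are disjoint if the angle between $y$ and $y'$ exceeds $2/\sigma$. A cap of that angular radius has measure at most $2(2/\sigma)^{n-3}$. A maximal subset of $\{\beta\ge n\}$ with all angles exceeding $2/\sigma$ therefore has at least $(c\sigma)^n$ elements. ∎

If $\beta(y)\ge n$, the component of $\{E<E(x_y)+n\}$ containing $x_y$ lies inside $Q_y$. It is a bounded valley of depth at least $n$. Its points have norm at least $\sigma/2$, so its excess is at least $cm$.

Now put $L=\log\alpha$, $\delta=\varepsilon/8$ and $R=(1+2\delta)L$. By the intermediate value theorem, the equation $p=1/\alpha$ has a solution with

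$$\frac{R^2}{2L}\le\sigma^2\le\frac{R^2}{2(L-\sqrt L)}.$$

Then $R/\sigma^2\le2/(1+2\delta)\le2-3\delta$ and $L/2\le\sigma^2\le CL$. Points of $Q_y$ have norm at most $(1+\delta)(R+\sigma)+\delta\le(1+\varepsilon)L$. This proves part (b).

### Exclusion of smaller minima

Put $T=L^{3/4}$. For large $\alpha$, the factor $e^{CT}$ is larger than any fixed power of $L$ and smaller than any fixed positive power of $\alpha$. Also, $e^{-cT^2}$ is smaller than any fixed power of $1/\alpha$, and by (A.1) so is $P(|u^*|>T)$.

The next two lemmas, proved in Appendix B, contain all that we need to know about the sample.

**Lemma 3.3.** There is an absolute constant $c_1>0$ such that, with $r=\lfloor c_1n\rfloor$, the following hold w.h.p.

(i) For every $h$, the sum of $\langle a^j,h\rangle^2$ over those $j$ with $|\langle a^j,h\rangle|>T|h|$ is at most $Cn|h|^2$.

(ii) If $|S|\ge n$ and $\Pi$ is an orthogonal projection whose kernel has dimension at most $r$, then $\sum_{j\in S}|\Pi a^j|^2\ge n|S|/2$.

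(iii) If $|x|\le L$ and $t_1$ is the $r$-th smallest of the numbers $|u_j|$, then $P(|v|\le t_1+2T)\ge\frac12e^{-L-T}$.

(iv) If $|x|\le L$, then $\langle\nabla E(x),d\rangle\ge me^{-CT}\,\mathbb E[e^{-2|v|}\min(1,v^2)]-ne^{CT}$.

Call a subspace $W$ *special* if $W=V\oplus\mathbb R^{J^c}$, where $J$ is a set of at most $\sqrt L$ coordinates and $V\subseteq\mathbb R^J$ is spanned by a nonempty subset of $I^J$. The choice $J=\emptyset$ gives $W=\mathbb R^n$. If $s^1,\dots,s^k\in I^J$ form a basis of $V$, their Gram matrix has determinant at least 1 and trace at most $L$. Its least eigenvalue is thus at least $L^{-\sqrt L}\ge e^{-T}$, so

$$\sum_i\langle s^i,h\rangle^2\ge e^{-T}|h|^2\quad\text{for }h\in V. \tag{3.6}$$

For $z\in W$ let

$$E_W(z)=\sum_{j:\,a^j\in W}\ell(b^j\langle a^j,x^*+z\rangle).$$

**Lemma 3.4.** W.h.p. the following holds for every special $W$. On the ball $|z|\le\alpha^{-1/3}$ in $W$, the Hessian of $E_W$ is at least $me^{-CT}$ times the identity, and $E_W$ has a critical point $z_W$. The numbers $\hat u_j=\langle a^j,x^*+z_W\rangle$ satisfy

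$$\sum_{j:\ a^j\notin W,\ |\hat u_j|>T}|\hat u_j|\le m\alpha^{-10}. \tag{3.7}$$

The constant in Theorem 1(a) comes from part (ii) of the following lemma.

**Lemma 3.5.** Let $|y|\le L$, $\|y\|_\infty\le T$ and $Y=\langle a,y\rangle$.

(i) $P\big(\tfrac12\min(1,|y|)\le Y\le CT\big)\ge1/L$.

(ii) If $t\ge0$ and $P(Y\ge t)\ge e^{-L-2T}$, then $P(|Y-\gamma t|\le CT)\ge e^{-\gamma^2L-CT}$ for all $\gamma\in[0,1]$.

**Proof.** Let $X$ be a sum of independent centered variables bounded by $2T$, with standard deviation $\rho\le L$. Let $K$ be a large absolute constant. If $\rho\ge KT$, the Berry–Esseen theorem gives

$$P(T\le X\le KT)\ge(cK-C)T/\rho\ge L^{-1/4}. \tag{3.8}$$

This proves (i) when $|y|\ge KT$. Otherwise (i) follows from (A.1).

For (ii), let $q_i=\mathbb E[a_i\mid Y\ge t]$, so that $\sum q_iy_i\ge t$. The relative entropy of a sign of mean $q$ with respect to a fair sign is

$$\mathcal I(q)=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)}.$$

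By subadditivity of entropy, $\sum\mathcal I(q_i)\le L+2T$. Choose $\gamma'\in[0,\gamma]$ with $\gamma'\sum q_iy_i=\gamma t$, and let $\mu$ be the product law on $I^n$ with means $\gamma'q_i$. Under $\mu$ the mean of $Y$ is $\gamma t$. So (3.8), or Chebyshev's inequality if the variance is small, gives $\mu(|Y-\gamma t|\le2KT)\ge L^{-1/4}$.

Under $\mu$, the log-likelihood ratio $\sum\log(1+\gamma'q_ia_i)$ has mean $\sum\mathcal I(\gamma'q_i)\le\gamma^2(L+2T)$, and variance at most $C\sum q_i^2\le CL$. It exceeds $\gamma^2L+3T$ with probability at most $CL/T^2=CL^{-1/2}$. Hence

$$P(|Y-\gamma t|\le2KT)\ge\tfrac12L^{-1/4}e^{-\gamma^2L-3T}.\qquad∎$$

Assume now that the sample satisfies Lemmas 3.3 and 3.4 and inequality (A.4). Let $x$ be a local minimum with $|x|\le(1-\varepsilon)L$. By Lemma 3.3(iv),

$$\mathbb E\big[e^{-2|v|}\min(1,v^2)\big]\le e^{CT-L}. \tag{3.9}$$

Let $J=\{i:|d_i|>T\}$. Since $|d|\le L$, we have $|J|\le\sqrt L$. Write $d=d_J+y$, with $y$ supported outside $J$, and put $Y=\langle a,y\rangle$. For a *pattern* $s\in I^J$ let $v_s=\langle s,d_J\rangle$. On the event $a_J=s$, which is independent of $Y$ and has probability at least $e^{-T}$, we have $v=v_s+Y$.

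Lemma 3.5(i), the symmetry of $Y$ and (3.9) give, for every pattern,

$$\min(1,v_s^2+|y|^2)\le e^{2|v_s|+CT-L}.$$

Call $s$ *small* if $|v_s|<L/4$. For a small pattern the right side is less than 1. This forces $|v_s|<1$, and then

$$v_s^2+|y|^2\le e^{CT}/\alpha. \tag{3.10}$$

**Case 1: no pattern is small.** Let $\kappa=\min_s|v_s|$, so that

$$L/4\le\kappa\le|d|\le(1-\varepsilon)L+B.$$

Let $t_1$ be as in Lemma 3.3(iii), and let $t_0=\max(0,\kappa-t_1-2T)$. If $|v|\le t_1+2T$ then $|Y|\ge t_0$. Thus $P(Y\ge t_0)\ge e^{-L-2T}$. Applying Lemma 3.5(ii) on a pattern with $v_s=-\kappa$, we obtain

$$P\big(|v+\kappa-\gamma t_0|\le CT\big)\ge e^{-\gamma^2L-CT}\qquad(0\le\gamma\le1). \tag{3.11}$$

We first use the Hessian to show that $t_1\le3L^{7/8}$. We may assume $t_1\ge1$. Put

$$N(t)=\#\{j:|u_j|\le t\},\qquad S_t=\{j:-t\le b^ju_j\le0\},\qquad t_2=t_1+2L^{7/8}.$$

Taking $\gamma=1-L^{-1/8}$ in (3.11) gives $P(|u|\le t_2)\ge\exp(L^{7/8}-CT)/\alpha$. So $N(t_2)\ge n\exp(L^{7/8}/2)$ by (A.4). When $|u^*|\le T$, each output has conditional probability at least $e^{-2T}/2$. Two more applications of (A.4) therefore give

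$$|S_t|\ge e^{-CT}N(t)\ge n\qquad(t\ge t_2).$$

Let $\Pi$ be the orthogonal projection whose kernel is spanned by the $r$ inputs with the smallest $|u_j|$. Since $x$ is a local minimum,

$$0\le\operatorname{tr}\big(\Pi\,\nabla^2E(x)\,\Pi\big)=\sum_j\ell''(b^ju_j)\,|\Pi a^j|^2.$$

Only indices with $|u_j|\ge t_1$ contribute. By (3.1) and Lemma 3.3(ii),

$$e^{-2t}|S_t|\le C\sum_{|u_j|\ge t_1}e^{-4|u_j|}\qquad(t\ge t_2). \tag{3.12}$$

Let $\Lambda=\sup_{t\ge t_2}e^{-2t}N(t)$, which is positive and finite. For $t\ge t_1$ we have $N(t)\le\Lambda\exp(2t+4L^{7/8})$. Summing over unit intervals bounds the right side of (3.12) by $C\Lambda\exp(4L^{7/8}-2t_1)$. The supremum of the left side is at least $e^{-CT}\Lambda$. Hence $t_1\le3L^{7/8}$.

It follows that $t_0=\kappa-O(L^{7/8})$. Now take $\gamma=1-\varepsilon$ in (3.11). With probability at least $e^{-(1-\varepsilon)^2L-CT}$ we have $|v|=\varepsilon\kappa+O(L^{7/8})\ge1$. Comparison with (3.9) gives

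$$(1-\varepsilon)^2L+2\varepsilon\kappa\ge L-O(L^{7/8}).$$

Thus $\kappa\ge(1-\varepsilon/2)L-O(L^{7/8})$, contradicting $\kappa\le(1-\varepsilon)L+B$. So Case 1 cannot occur.

**Case 2: some pattern is small.** Let $V$ be the span of the small patterns, and $W=V\oplus\mathbb R^{J^c}$. Write $d=z+d^\perp$, with $z\in W$ and $d^\perp\perp W$. By (3.6) and (3.10), $|z|\le\alpha^{-1/3}$. We claim that $d^\perp=0$.

Suppose not. Then $W$ is a proper subspace, so $P(a\notin W)\ge\frac12$. Let $\kappa'$ be the minimum of $|\langle a,d^\perp\rangle|$ over $a\in I^n\setminus W$. Such an $a$ does not have a small pattern, and $\mathbb E\langle a,d^\perp\rangle^2\le L^2$. Therefore

$$L/5\le\kappa'\le2L.$$

Put $h=z-z_W$. Differentiating $E$ in the direction $d^\perp+h$ gives

$$0=\langle\nabla E_W(z),h\rangle+\sum_{a^j\notin W}\ell'(b^ju_j)\,b^j(u_j-\hat u_j). \tag{3.13}$$

By Lemma 3.4 the first term is at least $me^{-CT}|h|^2$. Each summand has absolute value at most $C(1+|\hat u_j|)$. We divide the summands into three groups.

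Those with $|\hat u_j|>T$ number at most $m\alpha^{-10}$ and have absolute total at most $Cm\alpha^{-10}$, by (3.7).

Among the rest, those with $|\langle a^j,h\rangle|>1$ number at most $Cn|h|^2$, by Lemma 3.3(i). Their absolute total is at most $CTn|h|^2$, which does not exceed the first term of (3.13).

For all remaining summands, $u_j-\hat u_j$ is within 1 of $\langle a^j,d^\perp\rangle$, and $u_j$ is within $T+1$ of it. So these three numbers have the same sign. By (3.1), a summand with $b^ju_j>0$ is at least $-e^{-3\kappa'}$, and one with $b^ju_j<0$ is at least $ce^{-2|u_j|}$. The event $b\langle a,d^\perp\rangle=-\kappa'$ has probability at least $e^{-CT}$. By (A.4) it contains at least $me^{-CT}$ instances of this third group.

The right side of (3.13) is therefore at least

$$m\big(e^{-2\kappa'-CT}-e^{-3\kappa'}-C\alpha^{-10}\big)>0,$$

a contradiction. Hence $d^\perp=0$ and $|x-x^*|\le\alpha^{-1/3}$.

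By Lemma 3.4 with $W=\mathbb R^n$, $E$ is strictly convex on that ball. So there is at most one local minimum with $|x|\le(1-\varepsilon)L$. By Lemma 3.1 the global minimum is one. This proves Theorem 1. ∎

**Remark 3.6.** By (A.1), the expectation in Lemma 3.3(iv) is at least $ce^{-8|d|}\min(1,|d|^2)$. So $\langle\nabla E(x),d\rangle>0$ whenever $\alpha^{-1/3}\le|d|\le L/9$. It follows that, for large $\alpha$, w.h.p. gradient flow converges to the global minimum from every initial point of norm at most $\frac1{10}\log\alpha$. Small initial weights thus avoid all the spurious minima.

## 4. Proof of Theorem 2

Apply Lemma 3.2 with $\delta=\frac12$, $R=0$ and $\sigma=\alpha/\sqrt{2\pi}$. This gives $(c\alpha)^n$ valleys with the required depth and excess. For $z=(1+s)y+h\in Q_y$, the variable $b\langle a,y\rangle$ is asymptotically a centered Gaussian of variance $\sigma^2$, independent of $bH$. Hence

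$$P(b\langle a,z\rangle<0)\ge\tfrac12-C\,\mathbb E|H|/\sigma-o(1)\ge\tfrac12-C/\alpha.$$

For the upper bound we use Haussler's theorem [8]: a class of $[0,1]$-valued functions of pseudo-dimension $n$ contains at most $e(n+1)(2e/t)^n$ functions with pairwise $L^1$ distances exceeding $t$, under any probability measure. The functions $a\mapsto(1+\theta(\langle a,x\rangle))/2$ have pseudo-dimension at most $n$, since $\theta$ is increasing.

Let $\mathcal V_i$ be disjoint valleys of depth at least $n$, with levels $\eta_i$. Choose $x^i\in\mathcal V_i$ with $E(x^i)<\eta_i-n/2$. Suppose that, for some $i\ne k$,

$$\sum_j\big|\theta(\langle a^j,x^i\rangle)-\theta(\langle a^j,x^k\rangle)\big|\le n/8.$$

Each $\theta(\langle a^j,x\rangle)$ is monotone along the segment from $x^i$ to $x^k$, so $E\le E(x^i)+n/2<\eta_i$ on that segment. Then $x^k\in\mathcal V_i$, which is impossible. Haussler's theorem, applied to the empirical measure with $t=n/(16m)$, now bounds the number of valleys by $(Cm/n)^n$. ∎

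## 5. Proof of Theorem 3

In this section constants may depend on $\alpha$. The vectors $\tilde a^j=b^ja^j$ are independent and uniform on $I^n$. A vector $w$ *separates* a set $S$ of indices if $\langle\tilde a^j,w\rangle>0$ for all $j\in S$. An index for which this inequality fails is an *error* of $w$. Füredi [7] proved that, for each $\gamma>0$, w.h.p. $\lfloor(2-\gamma)n\rfloor$ such vectors can be separated and $\lceil(2+\gamma)n\rceil$ cannot.

If $\alpha<2$, w.h.p. some $w$ separates all the indices. As in [14], $w$ is then a descent direction everywhere. Moreover $E(x+tw)\to0$ as $t\to\infty$, uniformly for $x$ in compact sets. Any two points of $\{E<\eta\}$ can thus be joined within that set, by moving both far along $w$ and then along a segment. So there is no spurious valley.

From now on $\alpha>2$. The valleys come from a deterministic lemma, whose hypothesis holds w.h.p. by (A.1).

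**Lemma 5.1.** Suppose that $|\langle a^i,a^j\rangle|\le\mu n$ for $i\ne j$, where $1/\mu=2+2\log(16m)$. Then each maximal separable set $S$ gives a valley of depth $\frac14$ on which $\inf E=4(m-|S|)$. Different sets give disjoint valleys.

**Proof.** Let $i\notin S$. By Gordan's theorem, $-\tilde a^i=\sum_{j\in S}\lambda_j\tilde a^j$ with all $\lambda_j\ge0$. Taking the inner product with $\tilde a^i$ shows that $\sum\lambda_j\ge1/\mu$.

Put $t(x)=\min_{j\in S}\langle\tilde a^j,x\rangle$ and $k=m-|S|$. Define $t_*>\frac14$ by $\ell(t_*)=\frac12$. If $t=t(x)\ge t_*$, then $\langle\tilde a^i,x\rangle\le-t/\mu$ for all $i\notin S$. For $s\ge0$ we have $\ell(-s)\ge4-8e^{-2s}$ and $\ell(s)\ge e^{-4s}$. Therefore

$$E(x)\ge4k+\ell(t)-8me^{-2t/\mu}\ge4k+\tfrac12\ell(t).$$

So $E>4k$ on $\Omega_S=\{t(x)>t_*\}$, and $E\ge4k+\frac14$ on its boundary. Along a ray whose direction separates $S$, $E$ tends to $4k$. The component of $\{E<4k+\frac14\}$ containing the far part of this ray lies in $\Omega_S$, and is the required valley. By maximality the sets $\Omega_S$ are disjoint. ∎

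We must now find many maximal separable sets that are far from the largest possible size. Call a unit vector *spread* if it retains norm at least $c_0$ after the deletion of any $\lfloor\sqrt n\rfloor$ coordinates. Here $c_0$ is a small absolute constant.

**Lemma 5.2.** (i) $\lim_{t\to0}\limsup_{n}\sup_wP(|\langle a,w\rangle|\le t)=0$, where $w$ ranges over spread vectors.

(ii) For each $\rho>0$ there is $\rho'>0$ such that, for large $n$, spread vectors with $|w-w'|\ge\rho$ satisfy $P(\langle a,w\rangle\langle a,w'\rangle<0)\ge\rho'$.

**Proof.** Apply Lemma A.2 to a sequence of counterexamples. We get a limit $(U,U')=(X+G,X'+G')$ with $\operatorname{Var}G>0$. In particular $U$ has no atom, which proves (i).

In (ii) we would have $UU'\ge0$ almost surely, $\mathbb EU^2=\mathbb EU'^2=1$ and $\mathbb E(U-U')^2\ge\rho^2$. Write $G'=\lambda G+G''$ with $G''$ independent of $G$. Then $U'=\lambda U+Z$, where $Z=X'-\lambda X+G''$. Given $(X,X',G'')$, the variable $U$ has an everywhere positive density. So almost surely $t(\lambda t+Z)\ge0$ for all real $t$. This forces $Z=0$ and $\lambda\ge0$, whence $U'=U$, a contradiction. ∎

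For an ordering of the indices, let $\tau$ be the length of the longest separable initial segment, and let $K$ be the set of unit vectors separating that segment. Fix $\gamma>0$. Call the ordering *good* if $\tau\ge n$ and every $w\in K$ has the following three properties:

- it is spread;
- its number of errors is within $\gamma n$ of $(m-2n)/2$;
- $\langle\tilde a^j,w\rangle\le-\frac14$ for at least $(m-2n)/20$ indices $j$.

**Lemma 5.3.** W.h.p. at least half of all orderings are good.

**Proof.** By symmetry and Markov's inequality, it suffices to show that the natural ordering is good w.h.p. Füredi's theorem gives $\tau=2n+o(n)$.

For a fixed unit vector $z$, (A.1) and Hoeffding's inequality show that, except with probability $e^{-cn}$, at least $n/20$ indices $j\le n$ have $\langle\tilde a^j,z\rangle\le-\frac12$. The unit vectors with at most $\sqrt n$ nonzero coordinates have a $c_0$-net of size $e^{o(n)}$, so w.h.p. this holds for every $z$ in that net. If $w\in K$ were not spread, it would be within $3c_0$ of such a $z$. Then (A.2) would give

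$$n/80\le\sum_{j\le n}\langle\tilde a^j,w-z\rangle^2\le Cc_0^2n$$

with $C$ absolute. This is false for small $c_0$.

Next we show that $K$ is narrow. Let $f_t(z)$ be the supremum of $\langle z,w\rangle$ over $w=0$ and all unit $w$ separating the first $t$ indices. This function is convex, positively homogeneous and 1-Lipschitz. If $\tau=t<m$, then $f_t(\tilde a^{t+1})=0$. By Talagrand's inequality, this has conditional probability at most $Ce^{-c\log^2n}$ when $\mathbb E_af_t(a)>\log n$. A union bound over $t$ gives $\mathbb E_af_\tau(a)\le\log n$ w.h.p.

Condition on $\tau$ and the first $\tau+1$ instances. The remaining ones are independent and uniform. The vector $\Xi=\sum_{j>\tau+1}\epsilon_j\tilde a^j$ has independent symmetric coordinates, so convexity and homogeneity give

$$\mathbb Ef_\tau(\Xi)\le\mathbb E\|\Xi\|_\infty\cdot\mathbb E_af_\tau(a)\le C\sqrt n\log^{3/2}n.$$

By symmetrization and contraction, for every fixed Lipschitz function $\phi$,

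$$\sup_{w\in K}\Big|\sum_{j>\tau+1}\big(\phi(\langle\tilde a^j,w\rangle)-\mathbb E\phi(\langle a,w\rangle)\big)\Big|=o(n)$$

in probability. Approximate indicators of half-lines by such functions. The second property then follows from Lemma 5.2(i) and the symmetry of $\langle a,w\rangle$. The third follows from $P(\langle a,w\rangle\le-\frac12)\ge\frac3{32}$. ∎

Take $\gamma\le(\alpha-2)/4$. For each good ordering, extend its longest separable initial segment to a maximal separable set $S$. A unit vector separating $S$ belongs to $K$, so

$$m-|S|\ge(m-2n)/2-\gamma n.$$

A given set of this kind contains the first $n$ indices for only a fraction $(|S|/m)^n\le e^{-cn}$ of the orderings. There are therefore at least $\frac12e^{cn}$ different sets $S$. By Lemma 5.1 they give disjoint valleys on which

$$E\ge2(m-2n)-4\gamma n. \tag{5.1}$$

It remains to find better weights. Let $m'=\lfloor(m+2n)/2\rfloor$, and apply Lemma 5.3 to the first $m'$ instances. For each good ordering choose a vector $w\in K$ that is orthogonal to no point of $I^n$. None of the constants below depends on $\gamma$.

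Fix one chosen vector $w$, and consider the $cn$ or more indices $j\le m'$ with $\langle\tilde a^j,w\rangle\le-\frac14$. If the vector of another ordering is within $\rho$ of $w$, then by (A.2) at most $C\rho^2n$ of these indices are among the first $n$ of that ordering. For small $\rho$, the hypergeometric tail bound shows that this happens for only a fraction $e^{-cn}$ of the orderings. So we can select $\lceil e^{c'n}\rceil$ of the chosen vectors with pairwise distances at least $\rho$.

By Lemma 5.2(ii), two of these vectors produce the same signs on all of $a^{m'+1},\dots,a^m$ with probability at most $(1-\rho')^{m-m'}$. If $c'$ is small enough, w.h.p. all their sign sequences are different. By the Sauer–Shelah lemma, there is then a set $D$ of at least $c''n$ indices beyond $m'$ on which the selected vectors realize every sign sequence.

The outputs $b^{m'+1},\dots,b^m$ are independent of everything done so far. Looking only at the outputs in $D$, pick a selected vector $w$ that has no error in $D$. It errs on half of the other indices beyond $m'$, up to $o(n)$. Its total number of errors is thus at most

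$$\frac{m'-2n}2+\gamma n+\frac{m-m'-c''n}2+o(n).$$

As $t\to\infty$, $E(tw)$ tends to four times the number of errors. Hence

$$\inf E\le2(m-2n)-2c''n+4\gamma n+o(n).$$

For $\gamma\le c''/8$, comparison with (5.1) shows that our valleys have excess at least $c''n/2$. This proves Theorem 3. ∎

## Appendix A. Probabilistic tools

The inequalities of Hoeffding, Paley–Zygmund and Chebyshev give, for $Y=\langle a,y\rangle$,

$$P(|Y|>t|y|)\le2e^{-t^2/2},\qquad P\big(|Y|\ge\tfrac12|y|\big)\ge\tfrac3{16},\qquad P\big(\tfrac12|y|\le Y\le4|y|\big)\ge\tfrac1{16}. \tag{A.1}$$

If $A$ is a $k\times n$ matrix of independent signs and $k\ge n$, its operator norm satisfies [16]

$$\|A\|\le C\sqrt k\quad\text{in expectation and w.h.p.} \tag{A.2}$$

Talagrand's inequality states that a convex 1-Lipschitz function $f$ of independent signs satisfies $P(|f-\mathbb Ef|>t)\le Ce^{-ct^2}$. For this, and for the Bernstein, bounded differences, symmetrization and contraction inequalities, see [4].

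The sets $D=\{(a,b):s\le b\langle a,z\rangle\le t\}$, with $-\infty\le s\le t$ and $z\in\mathbb R^n$, form a class of VC dimension $O(n)$. Let $N_D$ be the number of instances in $D$. For $\alpha\ge2$, the absolute and relative Vapnik–Chervonenkis inequalities [3] show that w.h.p., for all such $D$,

$$|N_D-mP(D)|\le C\sqrt{mn}, \tag{A.3}$$

$$\tfrac12mP(D)-Cn\log\alpha\le N_D\le2mP(D)+Cn\log\alpha. \tag{A.4}$$

**Lemma A.1.** Let $\phi_1,\dots,\phi_m$ be independent random convex functions on a Euclidean space of dimension at most $n$. Suppose $\mathbb Ee^{\phi_j(h)}\le1+Kn/m$ for $|h|\le2$. Then $\sup_{|h|\le1}\sum_j\phi_j(h)\le(K+3)n$ with probability at least $1-e^{-n}$.

**Proof.** Doubling a $\frac12$-net of the unit sphere gives at most $5^n$ points whose convex hull contains the unit ball. By Markov's inequality, the sum exceeds $(K+3)n$ at a given one of these points with probability at most $e^{-3n}$. ∎

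**Lemma A.2.** Let $y^1_n,\dots,y^k_n\in\mathbb R^n$ have bounded norms. Every subsequence has a further subsequence along which $(\langle a,y_n^i\rangle)_{i\le k}$ converges in law to $X+G$, where $X$ and $G$ are independent and centered, and $G$ is Gaussian. If $\|y_n^i\|_\infty\to0$, then $X_i=0$. If $y_n^i$ is spread, then $\operatorname{Var}G_i\ge c_0^2$.

**Proof.** Order the coordinates $l$ so that $\sum_i(y^i_{n,l})^2$ is nonincreasing, and pass to a subsequence along which each coordinate converges. Let $r_n\le\sqrt n$ tend to infinity so slowly that the vectors formed by the first $r_n$ coordinates converge in $\ell^2$. These coordinates give $X$. The others tend to zero uniformly. Along a subsequence on which their Gram matrix converges, they give $G$, by Lindeberg's theorem. ∎

By (A.1), expectations also converge for functions of at most exponential growth that are almost surely continuous at the limit. In particular covariances converge. So if some of the vectors have $\|y_n^i\|_\infty\to0$ and are orthogonal to all the remaining ones, their linear forms are asymptotically Gaussian and independent of the remaining forms. Because the lemma applies to every sequence, the resulting estimates are uniform in the vectors.

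## Appendix B. Derivation of Lemmas 3.3 and 3.4

**Lemma 3.3(i).** Apply Lemma A.1 to

$$\phi_j(h)=\tfrac1{16}\max\big(0,|\langle a^j,h\rangle|-T/2\big)^2.$$

For $|h|\le2$, (A.1) gives $\mathbb Ee^{\phi_j(h)}\le1+Ce^{-cT^2}\le1+n/m$. If $|\langle a^j,h\rangle|>T$, then $\langle a^j,h\rangle^2\le64\phi_j(h)$. This proves the claim for unit vectors $h$, and hence for all $h$.

**Lemma 3.3(ii).** By averaging over subsets we may assume $|S|=n$. Let $f$ be the Euclidean norm of the $r$ largest singular values of the matrix with rows $a^j$, $j\in S$. Then $\sum_{j\in S}|\Pi a^j|^2\ge n^2-f^2$. The function $f$ is convex and 1-Lipschitz in the entries. By (A.2), $\mathbb Ef\le C\sqrt{rn}\le n/4$ if $c_1$ is small. Talagrand's inequality gives $P(f>n/2)\le Ce^{-cn^2}$, and there are at most $2^m$ sets $S$.

**Lemma 3.3(iii).** Let $p_0=e^{-L-T}$, and take a 1-net of the ball $|x|\le L$ with at most $(3L)^n$ points. For $x'$ in the net, let $q(x')$ be the least $t$ with $P(|\langle a,x'\rangle|\le t)\ge p_0$. The probability that at least $r/2$ instances have $|\langle a^j,x'\rangle|<q(x')$ is at most

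$$(2emp_0/r)^{r/2}\le(4L)^{-n}.$$

So w.h.p. this happens for no $x'$.

Given $x$, choose $x'$ in the net within distance 1. By (i), at most $Cn/T^2\le r/2$ instances have $|\langle a^j,x-x'\rangle|>T$. So at least $r/2$ instances have $|\langle a^j,x'\rangle|\le t_1+T$, which shows that $q(x')\le t_1+T$. Since $|x'-d|\le B+1$, we conclude that

$$P(|v|\le t_1+2T)\ge p_0-2e^{-cT^2}\ge p_0/2.$$

**Lemma 3.3(iv).** The idea of testing the gradient against $d$ is taken from [11]. The quantity $\frac12\langle\nabla E(x),d\rangle$ is the sum over the instances of

$$F=(\theta(u)-b)\,\theta'(u)\,v.$$

Since $|F|\le C(1+|u^*|)$, w.h.p. the instances with $|u^*|>T$ contribute at most $n$ in absolute value, for all $x$.

Put $F_0=F\,\mathbf 1\{|u^*|\le T\}$. Both $|F_0|$ and $|\partial F_0/\partial u|$ are at most $CT$. When $|u^*|\le T$ we have

$$\mathbb E[F\mid a]\ge ce^{-2T}\theta'(u)\min(|v|,v^2),\qquad F^2\le CT\,\theta'(u)\min(|v|,v^2). \tag{B.1}$$

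Thus $\mathbb EF_0^2\le e^{3T}\mathbb EF_0$. For fixed $x$, Bernstein's inequality shows that the sum of $F_0$ over the instances is at least $\frac12m\mathbb EF_0-ne^{4T}$, except with probability $\exp(-cne^T)$.

Take a union bound over a net of the ball with mesh $1/\alpha$ and at most $(3L\alpha)^n$ points. By (A.2), passing from $x$ to the nearest net point changes the sum and its mean by at most $CTn$. Finally, (B.1) and $\theta'(u)\ge e^{-2|u|}$ give

$$\mathbb EF_0\ge e^{-CT}\,\mathbb E[e^{-2|v|}\min(1,v^2)]-e^{-cT^2}.\qquad∎$$

**Lemma 3.4.** For fixed $\alpha$ the number of special subspaces is polynomial in $n$. So we may assume (A.2) and Lemma 3.3(i), and treat a single $W$ with exponentially small failure probability.

At $z=0$ the gradient of $E_W$ has mean zero. Its second derivative along a unit vector $h\in W$ has mean

$$2m\,\mathbb E\big[\mathbf 1\{a\in W\}\,\theta'(u^*)^2\langle a,h\rangle^2\big].$$

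By (3.6),

$$\mathbb E\big[\mathbf 1\{a\in W\}\langle a,h\rangle^2\big]=2^{-|J|}\sum_{s\in V\cap I^J}\big(\langle s,h_J\rangle^2+|h_{J^c}|^2\big)\ge e^{-2T}.$$

Also $\theta'(u^*)^2\ge e^{-4T}$ outside an event of probability $e^{-cT^2}$. So the mean Hessian is at least $me^{-CT}$. By Bernstein's inequality on a $\frac14$-net of the unit sphere, the gradient and Hessian at 0 differ from their means by at most $C\sqrt{mn}$ in norm, except with probability $e^{-n}$.

The function $\ell''$ is bounded and Lipschitz. By Lemma 3.3(i) and (A.2), moving from 0 to $z$ changes the second derivative along $h$ by at most

$$C\sum_j\min(1,|\langle a^j,z\rangle|)\langle a^j,h\rangle^2\le CT^2m|z|+Cn.$$

This proves the bound on the Hessian. On the sphere $|z|=\alpha^{-1/3}$ we now have

$$E_W(z)-E_W(0)\ge\tfrac12me^{-CT}\alpha^{-2/3}-Cm\alpha^{-5/6}>0.$$

So the minimum over the ball is attained at an interior point $z_W$, as in Lemma 3.6 of [13].

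It remains to prove (3.7) for $W\ne\mathbb R^n$. The minimizer of $E_W$ over the ball depends only on the instances with $a^j\in W$. Condition on these instances and their indices. The other inputs are then independent, each with law at most twice the uniform one, and $|x^*+z_W|\le B+1$. The sum in (3.7) thus has conditional mean at most $me^{-cT^2}$. By Bernstein's inequality it exceeds $m\alpha^{-10}$ with probability exponentially small in $n$. ∎
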